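# Online learning with feedback graphs, switching costs and similar neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side observations in online learning are usually justified by the similarity of the actions involved, yet the feedback graph model allows neighboring actions to have unrelated losses. We study the game in which actions that are observed together have losses within $\Delta$ of each other, and each change of action costs $c$. We determine the minimax regret, up to logarithmic factors, for every directed feedback graph with self-loops and independence number at least two, and for all $\Delta$, $c$ and horizons $T$. The answer depends on packings of the graph at every distance scale. On fine grids, for $c\le1$, the regret is $T^{4/7}+c^{2/9}T^{2/3}$ in dimension one and $T^{5/8}+c^{1/9}T^{2/3}$ in dimension two. As a consequence, we obtain in every dimension the minimax regret for adversarial, non-convex Lipschitz losses when the player observes a value and a gradient, with or without switching costs.

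## 1 Introduction

In adversarial online learning, a player picks one of $K$ actions in each of $T$ rounds and pays a loss fixed beforehand by an adversary. The player also pays a Switching Cost (SC) $c$ whenever the action changes. Regret compares the total payment with the loss of the best single action.

The difficulty of the game depends on what the player sees. A Multi-Armed Bandit (MAB) player sees only the loss it pays, while in the Expert setting all losses are shown. The Partial Information (PI) setting lies in between: a directed graph specifies which losses each action reveals.

Rangi and Franceschetti [15] studied the PI setting with SC. They motivate side observations by similarity. One employee's results say something about colleagues with comparable skills, and one web page's rating says something about pages with comparable content. In their model and its successors [2, 3], however, similarity only decides what is observed. Two neighbors may still have losses $0$ and $1$.

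We ask what the minimax regret becomes when similarity also holds for the losses, so that actions observed together differ by at most $\Delta$. Distant actions may still differ by $1$. A side observation now measures a small difference, and the player can compare distant actions by adding differences along a path. Longer paths accumulate more variance and pass through actions that may be much worse. Distances in the feedback graph therefore enter the regret.

| Scenario | Minimax regret, up to logarithmic factors |
|---|---|
| Any graph, $c\ge0$ | $\epsilon^*T$ (Definition 3.3) |
| Any graph, $c\ge1$ | $\max_d\min\{g_dT,\ (c\,g_d^2\gamma_d)^{1/3}T^{2/3}\}$ |
| Grid or gradient feedback, dimension $1$ | $T^{4/7}+c^{2/9}T^{2/3}$ |
| Grid or gradient feedback, dimension $2$ | $T^{5/8}+c^{1/9}T^{2/3}$ |
| Grid or gradient feedback, dimension $D\ge3$ | $T^{(D-1)/D}+c^{1/(D+1)}T^{D/(D+1)}$ |

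*Table 1: Results. Graphs have independence number at least two, $g_d=\min\{1,(d+1)\Delta\}$, and $\gamma_d$ is the domination number at scale $d$. The last three rows assume $0\le c\le1$.*

### 1.1 Contributions

We introduce the critical gap $\epsilon^*$, defined by three inequalities on packings of the feedback graph. We show that every player has regret $\tilde\Omega(\epsilon^*T)$, and that a new algorithm, Chained EXP3, has regret $\tilde O(\epsilon^*T)$. No relation between $K$, $T$, $\Delta$ and $c$ is assumed.

We then evaluate $\epsilon^*$. For $c\ge1$, the domination number is replaced by a weighted maximum of domination numbers over all scales. On low-dimensional grids, we find the exponents $4/7$ and $5/8$ in $T$, and the usual factor $c^{1/3}$ becomes $c^{2/9}$ or $c^{1/9}$.

The grid bounds transfer to Lipschitz losses on $[0,1]^D$ with gradient feedback. To our knowledge, these rates are new even for $c=0$.

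### 1.2 Related Work

Feedback graphs are due to Mannor and Shamir [14]. For unrestricted losses and $c=0$, Kocák and Carpentier [12] characterized the regret at every horizon. With SC, the MAB regret is $\tilde\Theta((cK)^{1/3}T^{2/3})$ [7], and its logarithmic factor for unit SC was found in [8].

Arora, Marinov and Mohri [2] proved an upper bound in terms of the domination number $\gamma$, and showed that the lower bound stated in [15] does not hold for all graphs. Cesa-Bianchi et al. [3] classified all graphs under unit SC. For the graphs considered here, their rate is $\min\{T,\gamma^{1/3}T^{2/3}\}$. The results of [3, 12] are the closest to ours, and concern the cases $(\Delta,c)=(1,1)$ and $(1,0)$.

When all losses in a round are close, a MAB player gains essentially nothing [9], unless it receives hints [6] or a second observation of its choice [17]. Our assumption is local, and the graph dictates the observations. For Lipschitz losses on $[0,1]^D$ without side observations, the regret is $\tilde\Theta(T^{(D+1)/(D+2)})$ [10, 11], also under metric movement costs [13].

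Our proofs adapt several known ideas. The adversary uses a dyadic variant of the multi-scale walk of [7], with action-dependent noise as in [3, 16]. The algorithm uses occasional sampling [5], estimates of differences [17], and chaining [4]. Lemma 6 combines a sampling argument from [1] with the distinction in [12] between exploring inside and outside a set of promising actions. The new element is to balance, at each distance scale, the variance of a comparison against the loss paid to make it.

## 2 Problem Formulation

The feedback graph $G$ is a fixed directed graph on $[K]$ with all self-loops. Playing $v$ reveals the losses in its out-neighborhood $S(v)$. We assume that some two actions have no edge between them in either direction. For a fixed graph, this is the condition $\beta>1$ of [15].

Let $0<\Delta\le1$. A vector $\ell\in[0,1]^K$ is *$\Delta$-similar* if
$$|\ell(x)-\ell(x')|\le\Delta\qquad\text{for all } v\in[K] \text{ and } x,x'\in S(v).$$
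Up to a factor of two, this says that $\ell$ changes by at most $\Delta$ along each edge.

The adversary fixes $\Delta$-similar vectors $\ell_1,\dots,\ell_T$ in advance. The player knows $G$, $\Delta$, $T$ and $c\ge0$, and plays $i_1,\dots,i_T$. Its expected regret is
$$\mathbf E\Big[\sum_{t=1}^T\ell_t(i_t)+c\sum_{t=2}^T\mathbf 1(i_t\ne i_{t-1})\Big]-\min_{k\in[K]}\sum_{t=1}^T\ell_t(k).\tag{1}$$
We write $R^*$ for the minimax value of (1), and set $L=\lceil\log_2(2K^2T)\rceil\ge3$. A tilde hides powers of $L$. Constants are absolute unless stated otherwise.

## 3 Lower Bound with Similar Losses and SC

We first define the geometric quantities that enter the bound.

**Definition 3.1.** Actions $v,v'$ *overlap* if $S(v)\cap S(v')\ne\emptyset$. The *distance* $\rho(v,v')\in\{0,1,\dots,\infty\}$ is the shortest-path distance for this relation.

For undirected $G$, this is half the usual distance, rounded up.

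Suppose $\rho(v,v')\le r$ and $x\in S(v)$. Take a sequence $v=v_0,\dots,v_r=v'$ of consecutively overlapping actions, with repetitions allowed. Put $x_0=x$ and $x_{r+1}=v'$, and choose $x_s\in S(v_{s-1})\cap S(v_s)$ for $1\le s\le r$. Then
$$\ell(x)-\ell(v')=\sum_{s=0}^r\big[\ell(x_s)-\ell(x_{s+1})\big].\tag{2}$$
Term $s$ is visible from $v_s$ and has absolute value at most $\Delta$. In particular,
$$|\ell(v)-\ell(v')|\le g_r:=\min\{1,(r+1)\Delta\}.$$

**Definition 3.2.** An action $v$ *$0$-covers* $u$ if $u\in S(v)$. For an integer $d\ge1$, it *$d$-covers* $u$ if $\rho(u,v)\le d$. A *$d$-packing* is a set $U$ of at least two actions, none of which $d$-covers another. We write $k_d(U)$ for the largest number of members of $U$ that one action $d$-covers.

**Definition 3.3.** Let $\sigma_0=\Delta$, and $\sigma_d=1$ for $d\ge1$. A number $\epsilon>0$ is *hard* if, for some $d\ge0$ and some $d$-packing $U$,
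$$\epsilon\le g_d,\tag{3}$$
$$\epsilon^3T\le(c+\epsilon)\,\sigma_d^2\,|U|,\tag{4}$$
$$\epsilon^3T\le(c+g_d)\,(d+1)^2\Delta^2\,|U|/k_d(U).\tag{5}$$
The *critical gap* $\epsilon^*$ is the supremum of the hard numbers.

Two non-adjacent actions form a $0$-packing, which shows that $\Delta/\sqrt T$ is hard. Hence $\Delta/\sqrt T\le\epsilon^*\le1$.

To interpret the conditions, suppose one member of $U$ is better than the others by $\epsilon$. Condition (3) says that similarity leaves room for this gap. The player can search by sampling the members of $U$, which takes about $\sigma_d^2|U|/\epsilon^2$ samples at $c+\epsilon$ each. It can instead measure differences along paths, which takes about $(d+1)^2\Delta^2|U|/(k_d(U)\epsilon^2)$ samples at $c+g_d$ each. Conditions (4) and (5) say that both searches cost at least $\epsilon T$.

**Theorem 1.** *For all $G,\Delta,c$ and $T$, we have $R^*\ge10^{-7}\,\epsilon^*T/L^{3/2}$.*

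The proof uses the randomized adversary in Algorithm 1. For a power of two $b$, a *$b$-walk* is the process $W_t=\sum_I\xi_I$. The sum is over the dyadic intervals $I\ni t$ of length at most $b$, and the $\xi_I$ are independent standard Gaussians.

> **Algorithm 1: Adversary**
>
> Input: a hard $\epsilon\ge\Delta/\sqrt T$, with its $d$-packing $U$.
>
> 1. Set $\delta=10^{-6}\epsilon L^{-3/2}$ and $\tau=1/(512L)$. For $u\in U$, set $h_u(x)=\min\{\rho(u,v):x\in S(v)\}$.
> 2. If $d=0$, let $f_u=\mathbf 1_{\{u\}}$, and call $\{u\}$ the only *layer* of $u$. If $d\ge1$, let $a=\lceil d/2\rceil$ and $f_u=\min\{1,\,2(1-h_u/a)_+\}$, with layers $\{h_u=j\}$ for $0\le j<a$.
> 3. Let $\psi=0$ on $U$, and $\psi(x)=\frac18\min\{1,\Delta(1+\min_uh_u(x))\}$ elsewhere.
> 4. Partition $[K]$ into *cells*: the singletons of $U$, the sets $\Lambda\setminus U$ for all layers $\Lambda$, and the remainder. Write $[x]$ for the cell of $x$.
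> 5. Let $B$ and $b$ be the largest powers of two not exceeding $T$ and $\min\{T,\max\{1,c/\Delta\}\}$, respectively. Independently draw a uniform $X\in U$, two $B$-walks $W^0,W^1$, and one $b$-walk for each cell.
> 6. Set
> $$\ell_t(x)=\tfrac12+\psi(x)-\delta f_X(x)+\tau\big[W^0_t+\Delta\mathbf 1(x\notin U)W^1_t+\Delta W^{[x]}_t\big].\tag{6}$$
> 7. Output these losses if all walks stay in $[-8L,8L]$. Otherwise output zero losses.

Each member of $U$ lies at the bottom of a valley of $\psi$, and the adversary lowers one valley by $\delta$. For $d\ge1$ the change is constant near the bottom, so side observations made there do not show it. It shows in differences only at actions whose excess loss is of order $g_d$.

The cell walks mask those differences. They restart every $b$ rounds, so predicting them never earns as much as a switch costs.

## 4 Algorithm with Similar Losses and SC

Chained EXP3 holds an action drawn from a distribution $p$, and occasionally leaves it for one round to take a measurement. Set
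$$\epsilon=2\epsilon^*,\qquad Z=\epsilon^3T.$$
If $\epsilon\ge1$, the algorithm plays one fixed action and has regret at most $\epsilon T$. We therefore assume $\epsilon<1$.

**Definition 4.1.** A *probe* for $p$ consists of a finite random variable $\omega$, an action $v_\omega$, linear functions $y_{i\omega}(\ell)$ of the losses in $S(v_\omega)$, bounds $z_{i\omega}$ for $i\in[K]$, and a *price* $\kappa\ge0$. For every $\Delta$-similar $\ell$, we require
$$|y_{i\omega}(\ell)|\le z_{i\omega},\qquad \mathbf E\,\ell(v_\omega)\le\langle p,\ell\rangle+\kappa.$$
The probe *estimates* the vector $\phi(i)=\mathbf E\,y_{i\omega}(\ell)$. Its *load* at $i$, its *cost* and its *height* are, respectively,
$$w_i=(c+\epsilon+\kappa)\,\mathbf E z_{i\omega}^2,\qquad\sum_ip_iw_i,\qquad(c+\epsilon+\kappa)\,\epsilon\max_i\mathbf E z_{i\omega}.$$

The cost multiplies the second moment of a measurement by the amount paid to take it. The next lemma is the main step of the upper bound.

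**Lemma 2.** *For every $p$ with $\min_ip_i\ge2^{-L}$, there are at most $4L$ probes, of total cost $O(L^4Z)$ and each of height $O(Z)$, with the following property. For every $\Delta$-similar $\ell$ there is a scalar $\theta$ such that the estimated vectors $\phi^s$ satisfy*
$$\Big|\sum_s\phi^s(i)-\ell(i)+\theta\Big|\le10\epsilon\qquad\text{for all }i.$$

The construction connects each action to successively coarser nets through (2). It stops once few enough clusters remain for their average losses to be estimated directly. At each earlier scale, (4) holds and $\epsilon$ is not hard, so (5) fails. This failure is exactly what makes the paths at that scale affordable.

> **Algorithm 2: Chained EXP3**
>
> Set $\eta=1/(C_0L^2\epsilon T)$ for a large absolute constant $C_0$, and $\zeta=1/(2KT)$. Start with $q$ uniform, and always let $p=(1-\zeta)q+\zeta/K$. Draw a held action from $p$.
>
> In each round $t$:
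>
> 1. Take the probes of Lemma 2 for $p$. Select probe $s$ with probability $\lambda_s=\epsilon/(4L(c+\epsilon+\kappa_s))$, and none with the remaining probability.
> 2. If none is selected, play the held action, ignore the feedback, and set $\hat\ell_t=0$.
> 3. If probe $s$ is selected, draw $\omega$, play $v_\omega$, and set
> $$\hat\ell_t(i)=\big(y_{i\omega}(\ell_t)+z_{i\omega}-\mathbf Ez_{i\omega}\big)/\lambda_s.$$
> Update $q_i\propto q_ie^{-\eta\hat\ell_t(i)}$, and draw a new held action from the new $p$.

The term $z_{i\omega}-\mathbf Ez_{i\omega}$ has mean zero. Its role is to prevent large negative estimates.

**Theorem 3.** *The expected regret of Chained EXP3 is $O(L^3\epsilon^*T)$. Consequently, $R^*=\tilde\Theta(\epsilon^*T)$.*

## 5 Performance Evaluation

Since the bounds match, we evaluate performance by computing $\epsilon^*$. Let $\gamma_d$ be the smallest number of actions that together $d$-cover $[K]$. Thus $\gamma_0$ is the domination number.

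**Corollary 4.** *If $c\ge1$, then*
$$R^*=\tilde\Theta\Big(\max_d\min\big\{g_dT,\ (c\,g_d^2\gamma_d)^{1/3}T^{2/3}\big\}\Big),$$
*where $d$ ranges over the scales at which a $d$-packing exists.*

For $\Delta=c=1$ this recovers the rate in [3]. For smaller $\Delta$ it separates graphs that the classical parameters do not. Consider a perfect matching, a path, and a clique with one pendant vertex attached to each of its vertices. All three have independence and domination numbers $\Theta(K)$. For $\Delta\ge1/K$, however, $\max_dg_d^2\gamma_d$ has order $K$, $K\Delta$ and $K\Delta^2$, respectively.

We next consider two games in which the best scale depends on $T$.

In the *grid game*, the actions are $\{0,\frac1{4T},\frac2{4T},\dots,1\}^D$. An action reveals all actions within sup-norm distance $1/(4T)$, and $\Delta=1/(2T)$.

In the *gradient game*, the adversary fixes $C^1$ functions $F_t:[0,1]^D\to[0,1]$ that are $1$-Lipschitz in the sup norm. The player chooses $x_t$ and sees $F_t(x_t)$ and $\nabla F_t(x_t)$. It pays $F_t(x_t)$, plus $c$ if $x_t\neq x_{t-1}$. Regret is measured against the best point of the cube.

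**Theorem 5.** *Fix $D$ and let $0\le c\le1$. Up to factors depending on $D$ and powers of $\log(2T)$, the minimax regret of both games is*
$$\begin{cases}T^{(D+3)/(D+6)}+c^{(3-D)/9}\,T^{2/3},&D\in\{1,2\},\\[2pt] T^{(D-1)/D}+c^{1/(D+1)}\,T^{D/(D+1)},&D\ge3.\end{cases}$$

For $c=0$, compare this with the exponent $(D+1)/(D+2)$ for values alone. When $D\ge3$, seeing the gradient has the same effect as removing two dimensions. On the interval it lowers the exponent from $2/3$ to $4/7$, and on the square from $3/4$ to $5/8$.

## 6 Conclusion

When the feedback graph also describes which losses are similar, the minimax regret is determined by packings at all distance scales. Chained EXP3 attains it, up to logarithmic factors, for every SC and horizon.

Our bounds differ by a factor $O(L^{9/2})$, and they assume a fixed graph and a known $\Delta$. Adapting to an unknown $\Delta$, and handling the time-varying graphs of [15], are not addressed here.

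## References

1. N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: beyond bandits. COLT, 2015.
2. R. Arora, T. V. Marinov, M. Mohri. Bandits with feedback graphs and switching costs. NeurIPS, 2019.
3. N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, T. Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.
4. N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
5. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.
6. N. Cesa-Bianchi, O. Shamir. Bandit regret scaling with the effective loss range. ALT, 2018. Erratum in arXiv:1705.05091.
7. O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
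8. C. Gan. Optimal bandits with switching costs: $(T/\log T)^{2/3}$ regret. arXiv:2611.29438, 2026.
9. S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
10. R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NeurIPS, 2004.
11. R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. J. ACM, 2019.
12. T. Kocák, A. Carpentier. Online learning with feedback graphs: the true shape of regret. ICML, 2023.
13. T. Koren, R. Livni, Y. Mansour. Multi-armed bandits with metric movement costs. NeurIPS, 2017.
14. S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. NeurIPS, 2011.
15. A. Rangi, M. Franceschetti. Online learning with feedback graphs and switching costs. AISTATS, 2019. arXiv:1810.09666.
16. M. Shi, X. Lin, L. Jiao. Power-of-2-arms for bandit learning with switching costs. MobiHoc, 2022.
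17. T. S. Thune, Y. Seldin. Adaptation to easy data in prediction with limited advice. NeurIPS, 2018.

## A Proof of Theorem 1

Fix a hard $\epsilon\ge\Delta/\sqrt T$ with its $d$-packing $U$, and write $n=|U|$ and $k=k_d(U)$. It suffices to show that Algorithm 1 forces expected regret at least $\delta T/10$ on every deterministic player.

**Geometry.** Any two actions that observe $x$ overlap. Hence
$$\rho(u,v)-1\le h_u(x)\le\rho(u,v)\qquad\text{for }x\in S(v).\tag{7}$$

The support of $f_u$ is the union of the layers of $u$. These supports are disjoint. This is clear for $d=0$. For $d\ge1$, a common point would give $\rho(u,u')\le2a-1\le d$. Thus the cells are well defined and $\sum_uf_u\le1$.

Suppose $f_u$ is not constant on $S(v)$. We claim:

- **(a)** On $S(v)$, we have $f_u=s_0+s_1\mathbf 1_\Lambda$ for a layer $\Lambda$ of $u$, with $0\le s_0\le f_u(v)$ and $0<s_1\le6/(d+1)$.
- **(b)** The action $v$ $d$-covers $u$. If $v\in U$, then $d=0$ and $v=u$.
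- **(c)** If $v\notin U$, then $\psi(v)\ge g_d/48$.

All three are immediate for $d=0$. For $d\ge1$, note that $a\ge(d+1)/3$ and that $f_u$ changes by at most $2/a$ between consecutive values of $h_u$. Then (7) gives (a), and also $a/2<\rho(u,v)\le a$, which gives (b). Every other $u'\in U$ has $\rho(u',v)\ge d+1-a\ge a$. By (7), $1+h_{u'}(v)>a/2$ for all $u'\in U$, which gives (c).

Call $v\notin U$ *exposing* if some $f_u$ is not constant on $S(v)$.

**Validity of the losses.** Let $\mathcal E$ be the event that all walks stay in $[-8L,8L]$. Each walk has variance at most $L$, so
$$\mathbf P(\mathcal E^c)\le2(K+2)Te^{-32L}\le e^{-30L}.$$
On $\mathcal E$ we have $\tau|W_t|\le1/64$ for every walk, so the losses (6) lie in $[0,1]$.

On any $S(v)$, (7) shows that $\psi$ varies by at most $\Delta/4$. By (a) and (3), $\delta f_X$ varies by less than $\Delta/4$. The noise varies by at most $3\Delta/64$. So the losses are $\Delta$-similar.

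Extend the player arbitrarily to real-valued observations, and from now on run it on (6). This agrees with the actual game on $\mathcal E$. Off $\mathcal E$, the actual regret is nonnegative.

**Reduction to testing.** Let $M$ be the number of switches, and let $Q=\sum_t\psi(i_t)+cM$. By (6),
$$\ell_t(i_t)-\ell_t(X)=\psi(i_t)+\delta(1-f_X(i_t))+\tau\Delta\mathbf 1(i_t\notin U)W_t^1+\tau\Delta\big(W_t^{[i_t]}-W_t^{[X]}\big).$$
On $\mathcal E$, the third term is at least $-\psi(i_t)/8$.

Let $t^-$ be the first round of the dyadic block of length $b$ that contains $t$, and set
$$\Xi=\tau\Delta\sum_t\big(W_t^{[i_{t^-}]}-W_t^{[X]}\big).$$
Replacing $i_t$ by $i_{t^-}$ matters only in blocks with an internal switch. Such blocks require $b\ge2$, and hence $b\Delta\le c$. On $\mathcal E$, each changes the sum by at most $b\Delta/32\le c/32$. Therefore, on $\mathcal E$, the regret is at least
$$Q/2+\delta\sum_t(1-f_X(i_t))+\Xi.$$

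The cell walks in a block are independent of $X$ and of the block's first action. Hence $\mathbf E\Xi=0$ and $(\mathbf E\Xi^2)^{1/2}\le2\tau\Delta T\sqrt L\le\Delta T$. By Cauchy–Schwarz and $\Delta\le\epsilon\sqrt T$,
$$|\mathbf E[\Xi\mathbf 1_{\mathcal E}]|=|\mathbf E[\Xi\mathbf 1_{\mathcal E^c}]|\le\Delta Te^{-15L}\le\epsilon Te^{-14L}\le\delta T/100.$$

Define the disjoint events $E_u=\{Q\le\delta T,\ \sum_tf_u(i_t)>T/2\}$. The expected regret is at least
$$\frac{\delta T}2\big(1-\mathbf P(E_X)-e^{-30L}\big)-\frac{\delta T}{100}.$$
It remains to prove $\mathbf P(E_X)\le3/4$.

**Reduction to fixed action sequences.** Stop recording the game just before the first action that would take the running value of $Q$ above $\delta T$. The stopped record determines every $E_u$. Let $P_u$ be its law given $X=u$, and let $P_0$ be its law when the term $\delta f_X$ is removed from (6).

For a fixed action sequence $\mathbf a$, the observations have Gaussian laws $P_0^{\mathbf a}$ and $P_u^{\mathbf a}$ with equal covariance. The shift constructed below shows that their divergence is finite. Given the past, the next observation has the same covariance under both laws, and the difference of its means does not depend on the past observations. Each conditional divergence therefore depends only on the actions so far.

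A deterministic adaptive player has the same conditional laws along its realized actions. The chain rule gives
$$\mathrm{KL}(P_0\|P_u)=\mathbf E_{\mathbf a\sim P_0}\,\mathrm{KL}(P_0^{\mathbf a}\|P_u^{\mathbf a}).\tag{8}$$

**The divergence for a fixed sequence.** Fix $\mathbf a$ with $Q\le\delta T\le\epsilon T$, and split it into maximal runs of one action. The walks enter (6) with the patterns $1$, $\Delta\mathbf 1_{U^c}$ and $\Delta\mathbf 1_{\text{cell}}$. For a run of action $v$, we write $f_u$ on $S(v)$ as a combination of these patterns.

- If $f_u$ is constant on $S(v)$, give $W^0$ the coefficient $f_u(v)$.
- If it is not constant and $v\in U$, then $d=0$ and $f_u=1-\mathbf 1_{U^c}$ on $S(v)$. Give $W^0$ and $W^1$ the coefficients $1$ and $-1/\Delta$.
- Otherwise use (a). Give $W^0$ the coefficient $s_0$, and give $s_1/\Delta$ to each of the at most two cells that form $\Lambda$.

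Summed over $u$, the squared coefficients of $W^0$ and $W^1$ total at most $2/\sigma_d^2$. Those of the cell walks vanish unless $v$ is exposing. By (a) and (b), they total at most $72k/((d+1)\Delta)^2$.

For each run and each walk, partition the run into maximal dyadic intervals available to that walk. Shift the corresponding variables $\xi_I$ by $-\delta/\tau$ times the coefficient. This turns $P_0^{\mathbf a}$ into $P_u^{\mathbf a}$, and different runs use different variables. By data processing, the divergence is at most half the squared norm of the shift.

We now count intervals. A run needs at most $2L$ intervals for a $B$-walk. Since $cM\le\epsilon T$ and $M\le T$, there are at most $1+2\epsilon T/(c+\epsilon)$ runs.

For a $b$-walk, a run of length $m$ needs at most $2\log_2b+m/b$ intervals. Either $b>T/2$ or $b\ge(c+\Delta)/(4\Delta)$. As $\Delta\le g_d$, the count is at most $2L+4g_dm/(c+g_d)$.

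By (c), exposing runs have total length at most $48\epsilon T/g_d$. Together with $cM\le\epsilon T$, this bounds their number by $1+49\epsilon T/(c+g_d)$. They therefore need at most $162L(1+\epsilon T/(c+g_d))$ intervals in total. Consequently,
$$\sum_u\mathrm{KL}(P_0^{\mathbf a}\|P_u^{\mathbf a})\le\frac{\delta^2L}{2\tau^2}\left[\frac8{\sigma_d^2}\Big(1+\frac{\epsilon T}{c+\epsilon}\Big)+\frac{11664\,k}{(d+1)^2\Delta^2}\Big(1+\frac{\epsilon T}{c+g_d}\Big)\right].$$

By (3), $\epsilon\le\min\{\sigma_d,(d+1)\Delta\}$. With (4), (5) and $k\le n$, the bracket is at most $24000\,n/\epsilon^2$. The whole expression is then less than $n/8$. By (8), Pinsker's inequality and concavity,
$$\mathbf P(E_X)=\frac1n\sum_uP_u(E_u)\le\frac1n+\sqrt{\frac1{16}}\le\frac34.\qquad\blacksquare$$

## B Proof of Lemma 2

We begin with a covering lemma.

**Lemma 6.** *Fix $d$ and reals $n,m\ge0$ such that every $d$-packing satisfies $|U|\le n$ or $|U|\le m\,k_d(U)$. Let $p$ be a distribution with $\min_ip_i\ge2^{-L}$. Let $C\subseteq[K]$ and $B_i=\{v\in C:v\ d\text{-covers }i\}$. Then there is a set $H\subseteq[K]$ of size $O(L^3m)$ such that the set $C'$ of members of $C$ not $d$-covered by $H$ satisfies*
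$$\sum_{i\in C'}\frac{p_i}{p(B_i)}=O(L(n+1)).$$
*If $m<1$, then $H=\emptyset$. If $m\ge\max\{1,n\}$, then $C'=\emptyset$.*

*Proof.* For $m\ge1$, put $\beta=1/(64Lm)$. Let $\mu$ be a distribution on $[K]$. If $m\ge1$, assume that no action covers $\mu$-mass greater than $\beta$. For independent $X,X'\sim\mu$, we claim that
$$\pi:=\mathbf P(X\text{ covers }X')>\frac1{40(n+1)}\qquad\text{and}\qquad m<\max\{1,n\}.\tag{9}$$

Let $s=\lceil2n\rceil+4$ if $m<1$, and $s=\max\{\lceil2n\rceil+4,\lceil4Lm\rceil\}$ otherwise. Suppose $\pi\le1/(8s)$, and draw $s$ samples from $\mu$. With probability at least $3/4$, there are at most $s/2$ ordered pairs of distinct indices whose first sample covers the second. Deleting one index from each pair leaves a packing $U$ with $|U|\ge s/2>n$. For $m<1$ this contradicts the hypothesis, because $k_d(U)\le|U|$.

For $m\ge1$, the number $N_v$ of samples covered by $v$ satisfies $\mathbf Ee^{N_v}\le e^{2s\beta}$. With probability at least $1-Ke^{-L}\ge1/2$, all $N_v$ are at most $2s\beta+L$. On both events, $m\,k_d(U)\le s/32+s/4<|U|$, again a contradiction.

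Hence $\pi>1/(8s)$. If $m\ge1$, then $\pi\le\beta$ forces $s>8Lm$, so $s=\lceil2n\rceil+4$ and $n>m$. In both cases $s\le5(n+1)$, which proves (9).

Now split $C$ into the sets $\{i:2^{-j}\le p(B_i)<2^{1-j}\}$ for $0\le j\le L$, and treat each separately. If $m\ge1$, then as long as some action covers more than a fraction $\beta$ of the remaining mass, add it to $H$ and remove what it covers. Nonempty sets have mass at least $2^{-L}$, so this takes at most $1+L/\beta$ steps.

If a nonempty set $Y$ remains, apply (9) to $p$ conditioned on $Y$. This is impossible when $m\ge\max\{1,n\}$. Otherwise $\pi\le2^{1-j}/p(Y)$ gives $\sum_{i\in Y}p_i/p(B_i)\le2^jp(Y)\le80(n+1)$. Summing over $j$ proves the lemma. $\square$

**Two kinds of probes.** Each probe below estimates a vector $\phi$ on a set $I$, and estimates zero outside $I$.

*Sampling probe.* Suppose $\phi(i)=\sum_{v\in B_i}p_v\phi_v(i)/p(B_i)$, where $\phi_v(i)$ is visible from $v$ and $|\phi_v(i)|\le\sigma$. Play $v\sim p$, and use
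$$(y_{iv},z_{iv})=\frac{\mathbf 1(v\in B_i)}{p(B_i)}\,(\phi_v(i),\sigma).$$
The price is $0$, and
$$\text{cost}=(c+\epsilon)\sigma^2\sum_{i\in I}\frac{p_i}{p(B_i)},\qquad\text{height}\le(c+\epsilon)\epsilon\sigma.\tag{10}$$

*Path probe.* Suppose $I$ is split into $n$ groups. Each group has actions $v_0,\dots,v_r$ within distance $r'$ of all its members. Suppose $\phi(i)=\sum_{s=0}^r\phi_s(i)$, where $\phi_s(i)$ is visible from $v_s$ and $|\phi_s(i)|\le\Delta$.

Draw $i'\sim p$ and a uniform $s\in\{0,\dots,r\}$. If $i'\notin I$, play $i'$ and report zeros. Otherwise play the action $v_s$ of the group $Y$ containing $i'$, and use
$$(y_{i\omega},z_{i\omega})=\frac{(r+1)\mathbf 1(i\in Y)}{p(Y)}\,(\phi_s(i),\Delta).$$
The price is $g_{r'}$, and
$$\text{cost}=(c+\epsilon+g_{r'})\,n(r+1)^2\Delta^2,\qquad\text{height}\le(c+\epsilon+g_{r'})\,\epsilon(r+1)\Delta.\tag{11}$$

We also average probes. Let $P$ be a nonnegative matrix with row sums at most one. Replacing $(y,z)$ by $(\pm Py,Pz)$ gives a probe for $\pm P\phi$. Its height is no greater, and by Jensen's inequality its loads are at most $Pw$.

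**Nets.** Put $A=Z/(c+\epsilon)$. Since $\epsilon<1$ is not hard, every $d$-packing with $(d+1)\Delta\ge\epsilon$ satisfies
$$\sigma_d^2|U|<A\qquad\text{or}\qquad(c+g_d)(d+1)^2\Delta^2|U|<Z\,k_d(U).\tag{12}$$

For $j\ge1$, let $N_j$ be a maximal set with pairwise distances greater than $2^j$. Every action is within $2^j$ of $N_j$. Let $j_0$ be the least $j\ge1$ with $2^{j-1}\Delta\ge\epsilon$. Let $J$ be the least $j\ge j_0$ with $|N_j|\le\max\{1,A\}$.

For $j_0\le j<J$, the set $N_j$ is a $2^{j-1}$-packing of which each action covers at most one member. So (12) gives
$$(c+g_{2^{j-1}})\,4^{j-1}\Delta^2|N_j|<Z.\tag{13}$$
The left side is unbounded in $j$, so $J$ is finite. Moreover $|N_j|$ is constant once $2^j\ge K$, so $J-j_0\le L$.

**The chaining step.** A *reading* $e_i$ is a fixed convex combination of the losses in $S(i)$. Suppose we are given a set $I$, with $I=[K]$ if $A<1$. Suppose each $i\in I$ has a reading $e_i$ and a point $a_{j_0}(i)\in N_{j_0}$ within distance $2^{j_0+1}$ of $i$, such that
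$$|e_i-\ell(a_{j_0}(i))-\phi^0(i)|\le\nu,$$
where $\phi^0$ is zero or is estimated by a given probe. We show how to estimate $e$ on $I$, up to error $2\nu$ and a common scalar. The scalar is zero when $A\ge1$.

Let $a_{j+1}(i)$ be the point of $N_{j+1}$ nearest to $a_j(i)$, with ties broken by a fixed rule. By induction, $\rho(i,a_j(i))\le2^{j+1}$.

For $j_0\le j<J$, group $I$ by the value of $a_j$. By (2), the vector $\ell(a_j(i))-\ell(a_{j+1}(i))$ has a path probe with $n\le|N_j|$, $r=2^{j+1}$ and $r'=2^{j+2}$. We have $g_{r'}\le8g_{2^{j-1}}$ and $\epsilon\le g_{2^{j-1}}\le(r+1)\Delta$. By (11) and (13), its cost and height are $O(Z)$.

Let $\Phi$ be the sum of these vectors and $\phi^0$. Then
$$|e_i-\Phi(i)-\ell(a_J(i))|\le\nu.\tag{14}$$
If $A<1$, then $|N_J|=1$, and $\ell(a_J(i))$ is the common scalar.

If $A\ge1$, let $\Pi$ take $p$-weighted averages over the level sets of $a_J$ in $I$. Applying $\Pi$ to (14) and subtracting shows that
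$$\Phi-\Pi\Phi+\Pi e$$
is within $2\nu$ of $e$ on $I$. The vector $\Pi e$ has a sampling probe with $\sigma=1$. Its cost and height are at most $(c+\epsilon)|N_J|\le Z$. Averaging by $\Pi$ does not increase costs, since $p^\top\Pi\le p^\top$.

In total, the step uses at most $2L+3$ probes. Their total cost is $O(LZ)$ plus twice the cost of $\phi^0$. Their heights are $O(Z)$ if the height of $\phi^0$ is.

**Case 1: $\epsilon>\Delta$.** Here $2^{j_0}\Delta<4\epsilon$. Take $I=[K]$, $e_i=\ell(i)$ and $\phi^0=0$, and let $a_{j_0}(i)$ be a nearest net point. We may use $\nu=(2^{j_0}+1)\Delta\le5\epsilon$, and the chaining step proves the lemma.

**Case 2: $\epsilon\le\Delta$.** Now $j_0=1$, and (12) holds for every packing. Put
$$m=\frac Z{(c+\Delta)\Delta^2}.$$
By (12), Lemma 6 applies with this $m$ both for $(d,n)=(0,A/\Delta^2)$ and for $(d,n)=(1,A)$.

Applying (12) to two non-adjacent actions gives $\Delta^2\le A$. So sampling probes with $\sigma=\Delta$ have height at most $Z$. A path probe with $n$ groups and $r,r'\le3$ has cost $O(nZ/m)$ and height $O(Z/m)$. We use such probes only when Lemma 6 returns a nonempty $H$, and then $m\ge1$.

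*Step 1: choose readings $e_v$ and estimate $e-\theta$ exactly, for a scalar $\theta$.* For overlapping $v,v'$, fix $x(v,v')\in S(v)\cap S(v')$.

If all pairs overlap, let $e_v=\sum_{v'}p_{v'}\ell(x(v,v'))$. Then
$$e_v-\langle p,\ell\rangle=\sum_{v'}p_{v'}\big[\ell(x(v,v'))-\ell(v')\big].$$
This has a sampling probe with $\sigma=\Delta$ and cost at most $Z$.

Otherwise a $1$-packing of size two exists. Apply Lemma 6 with $d=1$ and $C=[K]$, obtaining $H$ and $C'$. If $A<1$, then (12) for that packing gives $m>1$, so $C'=\emptyset$.

For $v\in C'$, let
$$e_v=\sum_{v'\in B_v}\frac{p_{v'}}{p(B_v)}\,\ell(x(v,v')).$$
This has a sampling probe with $\sigma=1$. It is needed only when $A\ge1$, so by (10) its cost is $O(LZ)$ and its height is at most $Z$.

For $v\in I=[K]\setminus C'$, choose $u\in H$ overlapping $v$. Let $e_v=\ell(x(v,u))$, and let $a_1(v)$ be the point of $N_1$ nearest to $u$. Group $I$ by $u$. By (2), $\phi^0(v)=e_v-\ell(a_1(v))$ has a path probe with $r=2$, $r'=3$ and cost $O(L^3Z)$. Apply the chaining step with $\nu=0$. If $C'\ne\emptyset$ its scalar is zero, so the estimates on $I$ and $C'$ combine.

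In either situation, at most $2L+4$ probes of height $O(Z)$ estimate $e-\theta$. Their total cost is at most some $\bar w=O(L^3Z)$.

*Step 2: pass from readings to losses.* Let $w_v$ now denote the total load of these probes at $v$. Since $\sum_vp_vw_v\le\bar w$, we have $w_v\le2^L\bar w$. Split $[K]$ into at most $L+1$ classes according to $\lfloor\log_2\max\{1,w_v/\bar w\}\rfloor$. If $v$ and $i$ share a class, then
$$w_v\le2(\bar w+w_i).\tag{15}$$
Apply Lemma 6 with $d=0$ to each class. We define a stochastic matrix $P$ that preserves classes, together with probes for $\ell-Pe$.

If $i$ is left uncovered, let $P_{iv}=p_v/p(B_i)$ for $v\in B_i$. The difference $\ell(i)-e_v$ is visible from $v$ and is at most $\Delta$ in absolute value. One sampling probe thus estimates $\ell-Pe$ on all uncovered actions. Its cost is $(c+\epsilon)\Delta^2\cdot O(L^2A/\Delta^2)=O(L^2Z)$.

Group the covered actions by their class and by a chosen $u\in H$ that observes them. There are $O(L^4m)$ groups. Pick a member $i^\circ$ of each group, and put $P_{ii^\circ}=1$ for all its members $i$. Then
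$$\ell(i)-(Pe)_i=[\ell(i)-\ell(i^\circ)]+[\ell(i^\circ)-e_{i^\circ}].$$
This has a path probe with $v_0=u$, $v_1=i^\circ$, $r'=2$ and cost $O(L^4Z)$.

Finally, average the probes of Step 1 by $P$. They now estimate $Pe-\theta$, and by (15) their total cost is at most $4\bar w$. With the two new probes, we have at most $2L+6\le4L$ probes whose estimates sum to $\ell-\theta$. $\blacksquare$

## C Proof of Theorem 3

The probabilities $\lambda_s$ sum to at most one. Since $0\le y_{i\omega}+z_{i\omega}\le2z_{i\omega}$, the height bound gives
$$\hat\ell_t(i)\ge-\mathbf Ez_{i\omega}/\lambda_s\ge-O(LZ/\epsilon^2)=-O(L\epsilon T).$$
Hence $\eta\hat\ell_t(i)\ge-1$ when $C_0$ is large enough.

We also have $\mathbf E(y_{i\omega}+z_{i\omega}-\mathbf Ez_{i\omega})^2\le5\mathbf Ez_{i\omega}^2$. As $q_t\le2p_t$, the cost bound gives
$$\mathbf E\sum_iq_{t,i}\hat\ell_t(i)^2\le\frac{40L}\epsilon\cdot O(L^4Z)=O(L^5\epsilon^2T).$$

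The standard analysis of exponential weights, using $e^{-x}\le1-x+x^2$ for $x\ge-1$, gives for every action $k$
$$\sum_t\langle q_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(k)\le\frac{\ln K}\eta+\eta\sum_t\sum_iq_{t,i}\hat\ell_t(i)^2.$$
The right side has expectation $O(L^3\epsilon T)$. By Lemma 2, the conditional mean of $\hat\ell_t$ is within $10\epsilon$ of $\ell_t$, up to a common scalar that cancels on the left. Therefore
$$\mathbf E\sum_t\langle q_t,\ell_t\rangle-\sum_t\ell_t(k)=O(L^3\epsilon T).$$

Replacing $q_t$ by $p_t$ adds at most $\zeta T=1/(2K)$ times the largest loss difference within a round. If all distances are finite, that difference is at most $K\Delta$, and $\Delta\le\epsilon T$. Otherwise, two actions at infinite distance show that $1/\sqrt T$ is hard, so $\epsilon T\ge1$. In both cases the addition is at most $\epsilon T$.

The held action never affects the probes or the updates. Given the history of the probes, it therefore has law $p_t$. The expected loss in round $t$ exceeds $\mathbf E\langle p_t,\ell_t\rangle$ by at most $\mathbf E\sum_s\lambda_s\kappa_s\le\epsilon$.

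Each probe causes at most two switches, and $2c\sum_s\lambda_s\le2\epsilon$. Summing over rounds proves the upper bound. Theorem 1 gives the matching lower bound. $\blacksquare$

## D Proof of Corollary 4

Let $m_d=\max_U|U|/k_d(U)\ge1$, where $U$ ranges over the $d$-packings. Clearly $m_d\le\gamma_d$. Lemma 6 with $n=0$, $m=m_d$ and $C=[K]$ gives $\gamma_d=O(L^3m_d)$.

Since $g_d\le\min\{\sigma_d,(d+1)\Delta\}$, every $\epsilon\le g_d$ with $\epsilon^3T\le c\,g_d^2m_d$ is hard. This gives the lower bound.

Conversely, let $\epsilon$ be hard with $d$-packing $U$. If $(d+1)\Delta\le2$, then $\epsilon\le g_d$, and (5) gives $\epsilon^3T\le8c\,g_d^2\gamma_d$.

Otherwise $d\ge2$, and $d'=\lfloor d/2\rfloor$ satisfies $g_{d'}=1$. The set $U$ is a $d'$-packing with $k_{d'}(U)=1$, so $|U|\le\gamma_{d'}$. Then (4) gives $\epsilon^3T\le2c\,g_{d'}^2\gamma_{d'}$. $\blacksquare$

## E Proof of Theorem 5

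Constants in this section may depend on $D$.

**The grid game.** Write $r=(d+1)/(4T)$. The members of a $d$-packing are at least $r$ apart in the sup norm. Hence $r\le1$, $g_d\asymp r$ and $|U|\le(2/r)^D$. Conversely, for $r\le1/4$, the subgrid of spacing $4r$ is a $d$-packing with $k_d=1$ and at least $(4r)^{-D}$ points.

Changing the right sides of (3)–(5) by constant factors changes $\epsilon^*$ by a constant factor. Thus $\epsilon^*$ has the order of the largest $\epsilon$ for which
$$\epsilon^3T\le\min\{(c+\epsilon)r^{-D},\ (c+r)r^{2-D}\}\qquad\text{for some }r\in[\epsilon,1].$$
The restriction $r\ge1/(4T)$ does not matter, since the solutions below satisfy it up to a constant.

If $D\ge3$, both terms are non-increasing in $r$, so $r=\epsilon$ is best. The condition becomes $\epsilon^{D+1}T\le c+\epsilon$, and
$$\epsilon^*\asymp T^{-1/D}+(c/T)^{1/(D+1)}.$$

If $D\le2$, the first term decreases in $r$ and the second increases. Since $c\le1$, they have the same order at $r\asymp(c+\epsilon)^{1/3}$. The condition becomes $\epsilon^3T\lesssim(c+\epsilon)^{1-D/3}$, and
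$$\epsilon^*\asymp T^{-3/(D+6)}+c^{(3-D)/9}T^{-1/3}.$$
As $L=O(\log(2T))$, Theorems 1 and 3 give the stated rates.

**The gradient game: lower bound.** For a point $x$, fix a grid cell containing it, and let $s_1,\dots,s_D\in[0,1]$ be its coordinates relative to that cell. Let $V(x)$ be the random corner whose $j$-th coordinate is rounded up with probability $3s_j^2-2s_j^3$, independently over $j$. Given grid losses, set
$$F_t(x)=\frac1{3D}\,\mathbf E\,\ell_t(V(x)).$$
The rounding probability has zero derivative at $0$ and $1$, so $F_t$ is $C^1$. Each partial derivative is at most $\frac32\cdot4T\Delta/(3D)=1/D$ in absolute value. So $F_t$ is $1$-Lipschitz in the sup norm.

A grid player can simulate a gradient player by playing $V(x_t)$, redrawn only when $x_t$ changes. Every corner of the cell observes all its corners, so the grid player can compute $F_t(x_t)$ and $\nabla F_t(x_t)$. These do not depend on the corner drawn.

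The grid player's expected loss and best comparator are thus $3D$ times those of the gradient player, and it switches no more often. Its regret is at most $3D$ times as large, so the lower bound transfers.

**The gradient game: upper bound.** The restriction $\ell_t$ of $F_t$ to the grid is $\Delta$-similar. Run Chained EXP3 with the following change. When a probe asks for $v$, draw $u$ uniformly from $S(v)$ and play a uniform point $x$ of the segment $[v,u]$. Report the following vector on $S(v)$:
$$\tilde\ell=\begin{cases}|S(v)|\,F_t(v)\,\mathbf 1,&u=v,\\ |S(v)|\,\langle\nabla F_t(x),u-v\rangle\,\mathbf 1_{\{u\}},&u\ne v.\end{cases}$$
Its mean is $\ell_t$ on $S(v)$. Its entries are at most $3^D$ in absolute value, and they differ by at most $3^D\Delta$.

In Appendix B, each elementary term with bound $1$ is a convex combination of observed losses. Each term with bound $\Delta$ is a difference of two such combinations. Hence $y_{i\omega}(\tilde\ell)$ is unbiased for $y_{i\omega}(\ell_t)$ and is bounded by $3^Dz_{i\omega}$, and averaging preserves both properties.

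Appendix C therefore applies with $z$ replaced by $3^Dz$ and a larger $C_0$. Playing $x$ in place of $v$, and comparing with the whole cube in place of the grid, add $O(1)$ to the total regret. $\blacksquare$
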